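\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\cause}{\mathit{cause}}
\newcommand{\Rel}{\mathit{Rel}}
\newcommand{\at}[1]{\mathit{#1}}
\newcommand{\prev}{{\bullet}}
\newcommand{\cl}[1]{\ensuremath{\mathrm{#1}}}

\title{The Expressive Power of Causal Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Cabalar and Fandinno's algebra of causal chains was designed to tell which rules of a logic program are relevant to a conclusion. We determine what this question can express. We consider \emph{layered} propositional Horn programs, those with acyclic dependencies between rule labels, and action descriptions built from them. Our main result is that the sets of narratives on which a label is relevant are exactly the languages in $\cl{NE}=\cl{NTIME}(2^{O(n)})$. We then classify the alternatives to the algebra. Every semantics that identifies causes in a way compatible with renaming and hiding labels has a rank $k\in\{0,1,\dots,\infty\}$, which determines it on layered programs. On these programs, relevance is complete for \cl{P} at rank $0$, \cl{NP} at rank $1$, \cl{PSPACE} at every other finite rank, and \cl{NEXP} at rank $\infty$. Whether a label is relevant on some narrative is undecidable at every rank above $1$, and also for causal graphs. Two rules per label suffice for capturing \cl{NE} and for undecidability. With one rule per label, all these semantics define effectively regular sets of narratives.
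\end{abstract}

\section{Introduction}

Deciding whether a Horn program derives an atom takes linear time. Deciding whether a particular rule has a part in \emph{explaining} that atom depends on what we accept as an explanation. Cabalar and Fandinno~\cite{CF13} proposed to label rules and to evaluate atoms in an algebra with a sum `$+$' for alternative causes, a product `$*$' for joint causes and an application `$\cdot$' for successive ones. They put forward the detection of redundancy and relevance as the advantage of this algebra over plain proof trees. They left its complexity open, and named an action language as its principal application. The following example shows what relevance means here.

\begin{example}\label{ex:pay}
A payment is made when a clerk's request is countersigned by a manager. It is also made when the director sees the request together with an independent memo from the manager.\qed
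\end{example}

Writing $a$, $b$ and $z$ for the clerk, the manager and the director, we label each rule with the person who acts and obtain the program $\Pi_1$:
\begin{gather*}
a:\at{request}\qquad b:\at{memo}\qquad b:\at{signed}\leftarrow\at{request}\\
\at{pay}\leftarrow\at{signed}\qquad z:\at{pay}\leftarrow\at{request}\wedge\at{memo}
\end{gather*}
The value of $\at{pay}$ is $a\cdot b+(a*b)\cdot z$. The director is relevant, because the second cause does not require the manager to act on the request. If we only recorded who took part, the second cause $\{a,b,z\}$ would be redundant next to $\{a,b\}$.

Suppose now that the rules in force depend on a sequence of actions, or \emph{narrative}. For a finite propositional description, the narratives that make an atom true form a regular language. In this paper, we show that the narratives that make a label relevant can form any language in $\cl{NE}=\cl{NTIME}(2^{O(n)})$, and no other. The descriptions we use consist of Horn rules with acyclic dependencies between labels, a condition we call being \emph{layered}.

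One may hope to avoid this cost by choosing a coarser algebra. Cabalar, Fandinno and Fink later replaced chains by causal graphs~\cite{CFF14}, and placed queries about sufficient and necessary causes in the first two levels of the polynomial hierarchy~\cite{CFF14b}. We therefore also study causal graphs, along with \emph{all} the ways of identifying causes that respect renaming and hiding of labels. On layered programs, the latter are classified by a single number, their rank. Table~\ref{tab} collects the results. Its last column shows that, among these semantics, reasoning about all narratives is decidable exactly when $a\cdot b$ and $a*b$ are identified. The undecidability and \cl{NE} results let two rules share a label, as in $\Pi_1$, and we prove that some sharing is necessary.

\begin{table}
\caption{Relevance for layered positive programs and action descriptions in which rules may share labels.}\label{tab}
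\centering
\begin{tabular}{l@{\quad}l@{\quad}l@{\quad}l}
\hline
Semantics & One program & Sets of narratives & On some narrative\\
\hline
rank $0$ (truth values) & \cl{P}-complete & exactly the regular sets & decidable\\
rank $1$ (sets of labels) & \cl{NP}-complete & exactly the regular sets & decidable\\
causal graphs & \cl{NP}-complete & within \cl{NP} & undecidable\\
rank $2\le k<\infty$ & \cl{PSPACE}-complete & within \cl{PSPACE} & undecidable\\
rank $\infty$ (chains) & \cl{NEXP}-complete & exactly \cl{NE} & undecidable\\
\hline
\end{tabular}
\end{table}

We begin in Section~\ref{sec:alg} with the classification by rank. Section~\ref{sec:pos} treats positive programs, and Section~\ref{sec:act} proves the main theorem and the undecidability result. Section~\ref{sec:uni} deals with unique labels and Section~\ref{sec:neg} with default negation. Section~\ref{sec:conc} discusses related work and open questions.

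\section{Algebras of causes and their rank}\label{sec:alg}

Let $Lb$ be a countably infinite set of labels. A \emph{chain} is a finite word over $Lb$, possibly the empty word $\varepsilon$. Its \emph{subchains} are obtained by deleting any of its letters.

\begin{definition}[Cause]
A \emph{cause} is a finite non-empty set of chains closed under subchains. We put $C*D=C\cup D$, $C\cdot D=\{uv\mid u\in C,\ v\in D\}$ and $1=\{\varepsilon\}$.\qed
\end{definition}

When a chain is used as a cause, it stands for the set of its subchains. The causes of~\cite{CF13} omit $\varepsilon$ and may be infinite. Neither difference matters here, since the values of our programs are generated by finite causes.

A \emph{relabelling} is a map $\theta:Lb\to Lb\cup\{1\}$. It acts on chains letter by letter, deleting or \emph{hiding} the labels sent to $1$, and it maps causes to causes. Such replacements are considered in~\cite{CF13} as the way to change which rules are traced.

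\begin{definition}[Causal semantics]
A \emph{semantics} is an equivalence $\approx$ on causes that is compatible with `$*$' and `$\cdot$'. It is \emph{admissible} if $C\approx D$ implies $\theta C\approx\theta D$ for every relabelling $\theta$. We write $D\sqsubseteq C$ when $C*D\approx C$. A \emph{causal value} is a set of causes closed upwards under $\sqsubseteq$.\qed
\end{definition}

We read $D\sqsubseteq C$ as saying that $C$ includes all that $D$ requires. This relation is a preorder that extends $\subseteq$ and has $C*D$ as a least upper bound of $C$ and $D$. It is preserved by both operations and, in an admissible semantics, by relabellings. Values are ordered by inclusion. Their sum is union, their product is intersection, and $U\cdot V$ is the upward closure of $\{C\cdot D\mid C\in U,\ D\in V\}$. A label denotes the value it generates.

Equality of causes gives the \emph{chain semantics} of~\cite{CF13}. Other admissible semantics result from making application commutative, from imposing $l\cdot l\approx l$ on labels, or from identifying causes that have the same labels.

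The \emph{graph semantics} of~\cite{CFF14} maps $C$ to the reflexive and transitive closure of $\{(a,b)\mid ab\in C\}$ on the labels of $C$, and $\sqsubseteq$ becomes the subgraph relation. It identifies $ab*bc$ with $abc$, but not $a*c$ with $ac$. So it is not admissible, and we treat it separately.

\begin{definition}[Rank]
Let $u$ be a chain of $n\ge1$ distinct labels and $\partial u$ the set of its proper subchains. In an admissible semantics, $n$ \emph{collapses} if $u\approx\partial u$. The \emph{rank} is $k$ if $k+1$ is the least number that collapses, and $\infty$ if none does.\qed
\end{definition}

By relabelling, the choice of $u$ is immaterial. For instance, $2$ collapses when $a\cdot b\approx a*b$. We write $C|_k$ for the set of chains of $C$ of length at most $k$.

\begin{theorem}[Classification]\label{th:rank}
Take an admissible semantics of rank $k$. If all the chains of $C$ and $D$ are strictly increasing in one linear order on labels, then
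\[
D\sqsubseteq C\quad\text{if and only if}\quad D|_k\subseteq C .
\]
Moreover, every $k\in\{0,1,\dots,\infty\}$ is the rank of some admissible semantics.
\end{theorem}

\begin{proof}
We first show by induction on length that $w\sqsubseteq w|_k$ for each increasing chain $w$. If $|w|>k$, write $w=uv$ with $|u|=k+1$. Then $w\approx\partial u\cdot v$, which is a product of proper subchains of $w$, and the hypothesis applies to each of them. Hence $D\sqsubseteq D|_k$, and $D|_k\subseteq C$ implies $D\sqsubseteq C$.

Conversely, let $D\sqsubseteq C$ and suppose that $u\in D|_k\setminus C$. Note that $u\neq\varepsilon$. Let $\theta$ fix the labels of $u$ and hide all others. A chain of $\theta C$ is increasing and only has labels of $u$, so it is a subchain of $u$. It also belongs to $C$, so it differs from $u$. Thus
$u\sqsubseteq\theta D\sqsubseteq\theta C\subseteq\partial u$,
and $|u|\le k$ collapses, a contradiction.

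Finally, define $C\approx D$ by $C|_k=D|_k$. Truncation commutes with union, and we have $(C\cdot D)|_k=(C|_k\cdot D|_k)|_k$ and $(\theta C)|_k=\theta(C|_k)$. So this is an admissible semantics, and its rank is $k$.\qed
\end{proof}

We call a semantics \emph{sequential} if it is the graph semantics or is admissible of rank at least $2$. These are the semantics under study that distinguish $a\cdot b$ from $a*b$.

\section{Positive programs and relevance}\label{sec:pos}

A (positive) \emph{program} is a finite set of rules $l:p\leftarrow q_1\wedge\dots\wedge q_m$, where $l\in Lb\cup\{1\}$ and $m\ge0$. The rule is \emph{unlabelled} if $l=1$. A rule labelled with a chain $l_1\cdots l_r$ abbreviates $r$ consecutive rules linked by fresh atoms. As in~\cite{CF13}, an assignment $I$ of values to atoms is a \emph{model} if $(I(q_1)*\dots*I(q_m))\cdot l\subseteq I(p)$ for each rule.

A \emph{proof} $\pi$ of $p$ consists of a rule for $p$, its root, with proofs $\pi_1,\dots,\pi_m$ of its body atoms below it. Different occurrences of an atom may have different subproofs. We put
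\[
\cause(\pi)=\big(\cause(\pi_1)*\dots*\cause(\pi_m)\big)\cdot l .
\]
This is the set of subchains of the branches of $\pi$, read from leaf to root. In every semantics, the least model gives $p$ the value generated by the causes of its proofs. Indeed, every model contains these causes by induction on proofs, and the values they generate satisfy each rule.

\begin{definition}[Relevance]
A set $Z$ of labels is \emph{relevant} to $p$ if deleting the rules labelled in $Z$ changes the value of $p$ in the least model.\qed
\end{definition}

Equivalently, there is a \emph{witness}: a proof $\pi$ of $p$ such that no proof $\pi'$ of $p$ avoiding $Z$ has $\cause(\pi')\sqsubseteq\cause(\pi)$. For chains, this says that a label of $Z$ occurs in a minimal cause of $p$, that is, in the canonical form of its value~\cite{CF13}. Since $\sqsubseteq$ extends $\subseteq$, a witness in any semantics is also a witness for chains. If an atom is repeated on a branch, we can cut out the part between its occurrences without enlarging the cause. So we only need proofs whose height is at most the number of atoms.

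\begin{definition}[Layered program]
A program is \emph{layered} if its labels can be linearly ordered so that they strictly increase along every sequence of rules in which the head of each rule occurs in the body of the next.\qed
\end{definition}

Unlabelled rules are ignored in this comparison and may form cycles. Program $\Pi_1$ is layered, with $a<b<z$. By Theorem~\ref{th:rank}, relevance in a layered program under an admissible semantics depends only on the rank. In Example~\ref{ex:pay}, the director is relevant exactly from rank $2$ onwards.

\begin{lemma}\label{lem:test}
Whether $p$ has a proof $\pi$ with $\cause(\pi)\subseteq C$ can be decided in time polynomial in the sizes of the program and of the set $C$.
\end{lemma}

\begin{proof}
Compute the least set of pairs $(q,u)$ with $u\in C$ that is closed under the following step. Add $(q,u)$ if some rule $l:q\leftarrow q_1\wedge\dots\wedge q_m$ has $lu\in C$ and all the pairs $(q_i,lu)$ are present. By induction, $(q,u)$ is added iff $q$ has a proof $\pi$ with $\cause(\pi)\cdot u\subseteq C$. Then look up $(p,\varepsilon)$.\qed
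\end{proof}

\begin{theorem}\label{th:ground}
For a fixed admissible semantics of rank $k$, relevance in layered programs is \cl{P}-complete if $k=0$, \cl{NP}-complete if $k=1$, \cl{PSPACE}-complete if $2\le k<\infty$, and \cl{NEXP}-complete if $k=\infty$. For graphs it is \cl{NP}-complete. For chains and graphs, the upper bounds hold for all positive programs.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Say that $\pi$ \emph{fits} a cause $K$ if $\cause(\pi)|_k\subseteq K$. By Theorem~\ref{th:rank}, $Z$ is relevant iff there is a $K$, with chains of length at most $k$, such that some proof of $p$ fits $K$ and no proof avoiding $Z$ does. For chains this holds without layering.

For $k=0$ we have two Horn derivability tests. For $k=1$ we first guess a set of labels. For any finite $k$, the set $K$ has polynomial size, and an alternating machine can look for a fitting proof in polynomial time by storing the current branch. This gives \cl{PSPACE}~\cite{CKS81}. For $k=\infty$, we guess a cause $K$ whose chains are no longer than the number of atoms, and apply Lemma~\ref{lem:test} with and without $Z$. For graphs, we guess a reflexive and transitive graph. The computation in Lemma~\ref{lem:test} then only needs the nearest label above each atom in place of $u$, and takes polynomial time.

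\emph{Rank $0$.} Add $z:g\leftarrow p$ to an unlabelled Horn program, with $g$ fresh. Then $z$ is relevant to $g$ iff $p$ is derivable, which is a \cl{P}-complete problem~\cite{DEGV01}.

\emph{Rank $1$ and graphs.} Given clauses $c_1,\dots,c_m$, take a fact $\ell:h_\ell$ for each literal $\ell$, a rule $c_j\leftarrow h_\ell$ for each $\ell\in c_j$, a rule $g\leftarrow h_x\wedge h_{\neg x}$ for each variable $x$, and $z:g\leftarrow c_1\wedge\dots\wedge c_m$. A proof using $z$ selects a literal from each clause. It is a witness iff no two selected literals are complementary. So $z$ is relevant iff the clauses are satisfiable. The same holds at every rank $k\ge1$.

\emph{Finite rank $k\ge2$.} Take a quantified formula $Q_1x_1\dots Q_nx_n\,(c_1\wedge\dots\wedge c_m)$, and two labels $\ell,\ell'$ for each literal. Use the rules
\begin{gather*}
\ell':c_j\quad(\ell\in c_j)\qquad\quad q_{n+1}\leftarrow c_1\wedge\dots\wedge c_m\\
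\ell:s_\ell\leftarrow q_{i+1}\quad(\ell\in\{x_i,\neg x_i\})\qquad\quad g\leftarrow q_1
\end{gather*}
Add $q_i\leftarrow s_{x_i}\wedge s_{\neg x_i}$ if $Q_i=\forall$, and both $q_i\leftarrow s_{x_i}$ and $q_i\leftarrow s_{\neg x_i}$ otherwise. This program is layered; fix an order that shows it. Call a chain \emph{consistent} if it contains no $\ell'$ together with the complement of $\ell$. A proof of $q_1$ is a strategy for the existential player, with a choice of one literal per clause after each play. So the formula is true iff some proof has only consistent branches.

Now add a fact $u:d_u$ for each of the polynomially many consistent increasing chains $u$ of length at most $k$, and the rule $z:g\leftarrow\bigwedge_u d_u$. There is a single proof $\pi$ using $z$. As $k\ge2$, Theorem~\ref{th:rank} shows that any other proof $\pi'$ of $g$ has $\cause(\pi')\sqsubseteq\cause(\pi)$ iff its branches are consistent. Hence $z$ is relevant iff the formula is false.

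\emph{Rank $\infty$.} By padding, \cl{NE} contains a \cl{NEXP}-complete language. Hardness therefore follows from the construction for Theorem~\ref{th:main} below.\qed
\end{proof}

\section{Action descriptions and narratives}\label{sec:act}

We use a small action language in which $\prev p$ refers to atom $p$ in the previous situation.

\begin{definition}[Action description]
An \emph{action description} $D$ over a finite set $A$ of actions consists of layered programs $D_0$ and $D_a$ for $a\in A$, called \emph{blocks}. Bodies in $D_a$ may contain expressions $\prev p$, treated as additional atoms. The \emph{multiplicity} of $D$ is the largest number of rules of one block that carry the same label from $Lb$.\qed
\end{definition}

For instance, the block for signing in Example~\ref{ex:pay} could contain the effect law $b:\at{signed}\leftarrow\prev\at{request}$, the static law $\at{pay}\leftarrow\at{signed}$ and the inertia law $\at{memo}\leftarrow\prev\at{memo}$.

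A narrative $w=a_1\dots a_n$ yields the program $D[w]$ formed by a copy of $D_0$ with time stamp $0$ and a copy of each $D_{a_i}$ with stamp $i$. Stamping replaces $p$ by $p_i$, $\prev p$ by $p_{i-1}$ and each label $l$ by $l_i$. The result is layered: order labels by stamp, and then as in their block. For a label $z$ and an atom $g$, we define
\[
\Rel(D,z,g)=\{\,w\in A^*\mid \{z_0,\dots,z_{|w|}\}\text{ is relevant to }g_{|w|}\text{ in }D[w]\,\}.
\]

The main construction starts from a normal form for \cl{NE}, in which a finite automaton describes constraints on exponentially many variables.

\begin{lemma}\label{lem:csp}
Let $L\subseteq A^*$ be in \cl{NE}. There are finite sets $U,V$, a deterministic finite automaton over $A\times U\times U$, and a relation $R_s\subseteq V\times V$ for each state $s$, with the following properties. Write $s(w,u,v)$ for the state reached on reading $w\in A^n$ and $u,v\in U^n$ in parallel, where $n\ge1$.
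\begin{enumerate}
\item $R_{s(w,u,u)}$ is contained in the identity relation.
\item $w\in L$ iff some $f:U^n\to V$ has $(f(u),f(v))\in R_{s(w,u,v)}$ for all $u,v\in U^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a nondeterministic one-tape machine accepting $L$ in time $2^{O(n)}$, and choose $b\ge3$ so that it uses fewer than $b^n$ cells for every $n\ge1$. We modify it to run on cells $0,\dots,b^n-1$, with both ends marked, and to receive the letter $a_i$ of its input in cell $b^{i-1}$. The other cells are initially blank. The new machine first moves the input letters to the left end, then simulates the old one, and repeats its configuration once it accepts. Choose $d$ so that all members of $L$ of length $n\ge1$ are accepted in fewer than $d^n$ steps.

We use the standard encoding of computations by tiles~\cite{vEB97}. There is a finite set $V$ of tiles such that $w\in L$ iff a rectangle with $b^n$ columns and $d^n$ rows can be tiled under three conditions: adjacent tiles match, the bottom row displays the initial configuration, and the tiles on the other borders belong to prescribed sets.

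Let $U=\{0,\dots,b-1\}\times\{0,\dots,d-1\}$. A word of $U^n$ names a position of the rectangle, least significant digits first. A finite automaton can test whether $u=v$, whether $v$ is the right or upper neighbour of $u$, and whether $u$ lies on a given border. It can also find the initial content of the column of $u$. Indeed, this column holds $a_i$ exactly when its $i$-th digit is $1$ and the others are $0$, and that digit is read together with $a_i$. Let $R_s$ consist of the pairs of tiles that satisfy all the conditions detected in state $s$, including equality when $u=v$.\qed
\end{proof}

\begin{theorem}[Main theorem]\label{th:main}
Take the chain semantics, or any admissible semantics of rank $\infty$. A set $L\subseteq A^*$ has the form $\Rel(D,z,g)$ if and only if $L\in\cl{NE}$. The description $D$ can always be chosen with multiplicity two.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:rank}, it suffices to consider chains. For fixed $D$ and $|w|=n$, the program $D[w]$ has $O(n)$ labels, and hence $2^{O(n)}$ increasing chains. Guessing a cause made of such chains and applying Lemma~\ref{lem:test} with and without the copies of $z$ shows that $\Rel(D,z,g)\in\cl{NE}$.

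For the converse, take $U$, $V$ and the automaton of Lemma~\ref{lem:csp}, with initial state $s_0$ and transition function $\delta$. The labels are $z$, the elements of the disjoint union of $U$ and $V$, and a barred copy of each such element. Below, $c,d$ range over $V$ and $\alpha,\beta$ over $U$. The description has two parts. The \emph{generator} is
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
D_0: & c:\at{half} & \bar d:\at{full}\leftarrow\at{half}\\[4pt]
D_a: & \alpha:\at{left}^\alpha\leftarrow\prev\at{full} & \at{half}\leftarrow\bigwedge_\alpha\at{left}^\alpha\\
 & \bar\beta:\at{right}^\beta\leftarrow\at{half} & \at{full}\leftarrow\bigwedge_\beta\at{right}^\beta\\
 & z:g\leftarrow\at{full}
\end{array}
\]
and the \emph{checker} is
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
D_0: & c:\at{val}^c & \at{one}\leftarrow\at{val}^c\wedge\at{val}^d\quad(c\ne d)\\
 & \bar c:\at{val}^{\bar c} & \at{two}\leftarrow\at{val}^{\bar c}\wedge\at{val}^{\bar d}\quad(c\ne d)\\
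 & c\cdot\bar d:\at{run}^{s_0,c,d}\\[4pt]
D_a: & \alpha:\at{one}\leftarrow\prev\at{one} & g\leftarrow\at{one}\\
 & \bar\beta:\at{two}\leftarrow\prev\at{two} & g\leftarrow\at{two}\\
 & \alpha\cdot\bar\beta:\at{run}^{s',c,d}\leftarrow\prev\at{run}^{s,c,d} & g\leftarrow\at{run}^{s,c,d}\quad((c,d)\notin R_s)
\end{array}
\]
where $s'=\delta(s,(a,\alpha,\beta))$. We also put the fact $z:g$ in $D_0$ if $\varepsilon\in L$. This settles the empty narrative and affects no other. The blocks are layered, with the unbarred copies first, the barred ones next, and $z$ last.

Let $n\ge1$. In the chains below, elements of $V$ have stamp $0$, and the $i$-th letters of $u$ and $\bar v$ have stamp $i$. A proof of $g_n$ in the generator has exactly one branch for each pair $u,v\in U^n$, namely
\[
c\;\bar d\;u_1\bar v_1\cdots u_n\bar v_n\;z_n .
\]
The pair $(c,d)$ is chosen independently on each branch. So these proofs $\pi_F$ correspond to the functions $F:U^n\times U^n\to V\times V$.

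The proofs of $g_n$ that avoid the copies of $z$ are those of the checker. Their causes are of three kinds:
\begin{align}
& c\,u_1\cdots u_n\;*\;d\,u_1\cdots u_n && \text{with }c\ne d,\label{k1}\\
& \bar c\,\bar v_1\cdots\bar v_n\;*\;\bar d\,\bar v_1\cdots\bar v_n && \text{with }c\ne d,\label{k2}\\
& c\,\bar d\,u_1\bar v_1\cdots u_n\bar v_n && \text{with }(c,d)\notin R_{s(w,u,v)}.\label{k3}
\end{align}
Since subchains may skip the barred labels, $c\,u_1\cdots u_n$ belongs to $\cause(\pi_F)$ iff $c$ is the first component of $F(u,v)$ for \emph{some} $v$. Thus $\cause(\pi_F)$ contains no cause of kind~\eqref{k1} iff that component depends only on $u$. Likewise, it contains none of kind~\eqref{k2} iff the second component depends only on $v$. It contains none of kind~\eqref{k3} iff $F(u,v)\in R_{s(w,u,v)}$ for all $u,v$.

Therefore $\pi_F$ is a witness iff there are functions $f,f'$ with
\[
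F(u,v)=(f(u),f'(v))\in R_{s(w,u,v)}\qquad\text{for all }u,v.
\]
Taking $u=v$ forces $f=f'$. By Lemma~\ref{lem:csp}, a witness exists iff $w\in L$.

It remains to reduce the multiplicity. In each block, the generator uses each label once. If the checker uses $l$ in $m\ge1$ rules, rename these occurrences $l^1,\dots,l^m$, and replace $l$ in the generator by the chain $l^1\cdots l^m$. A branch of the checker contains each stamped label at most once. So it is a subchain of a branch of the generator after this change iff it was one before. Each label now occurs at most once in each part of a block.\qed
\end{proof}

\begin{corollary}\label{cor}
For the chain semantics:
\begin{enumerate}
\item Some fixed description has $\Rel(D,z,g)\notin\cl{NP}$. Hence chains define strictly more sets of narratives than graphs do.
\item The sets $\Rel(D,z,g)$ are closed under complement iff first-order spectra are.
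\item The sets $\Rel(D,z,g)$ are still exactly \cl{NE} if only atoms are stamped and labels are not. In particular, relevance in positive programs is \cl{NEXP}-complete for a fixed finite set of labels.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $\cl{NP}\subsetneq\cl{NE}$ by the nondeterministic time hierarchy~\cite{SFM78}, and the sets defined by graphs are in \cl{NP} by Theorem~\ref{th:ground}. This gives the first item. The second holds because the spectra, written in binary, are the sets of positive integers in \cl{NE}~\cite{JS74}.

For the third, branches have length $O(n)$ over a fixed set of labels, so the upper bound is unchanged. In the construction, replace each $\prev q$ by a fresh atom $q'$ with the rule $\#:q'\leftarrow\prev q$, using one new label $\#$. Every branch of a proof of $g_n$ starts at time $0$, so it now has exactly $n$ occurrences of $\#$. An embedding of one branch in another must match these occurrences, and therefore respects the former stamps.\qed
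\end{proof}

The first item needs no complexity assumption. It rules out every polynomial-time translation of relevance into satisfiability, or into the existence of a stable model of a ground normal program.

The construction above uses long chains, which a finite rank cannot see. When the length of the narrative is not given, short chains are enough for undecidability. For a set $X$ of labels, we write $M(X)$ for the set of atoms derivable from the unlabelled rules and the rules labelled in $X$.

\begin{theorem}\label{th:undec}
For an admissible semantics of rank at most $1$, the sets $\Rel(D,z,g)$ are exactly the regular languages, and an automaton can be computed from $D$. For every sequential semantics, it is undecidable whether $\Rel(D,z,g)$ is empty, even with one action and multiplicity two.
\end{theorem}

\begin{proof}
At rank $1$, $Z$ is relevant to $p$ iff $p\in M(X)\setminus M(X\setminus Z)$ for some $X$. At rank $0$ the same holds with $X$ the set of all labels. A finite automaton can choose $X$ block by block and keep the current atoms of both sets. Conversely, we can simulate a finite automaton with unlabelled rules and add $z:g\leftarrow\at{accept}$ to each block.

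For undecidability, take a deterministic machine started at cell $0$ of a blank tape. We may assume that it never moves left of that cell, does not move in its first step, and repeats its configuration after halting. After $j\ge1$ steps, the head is left of cell $j$ and the cells from $j$ onwards are blank.

The content of a cell includes the state if the head is there, and cell $-1$ holds a border symbol. A \emph{tile} is a triple of contents. Row $j$ of the computation is the sequence of tiles centred at cells $0,\dots,j$ after $j$ steps. Row $0$ is a single tile $t$. Let $H$ contain the pairs of tiles that overlap correctly as horizontal neighbours. Let $E$ contain $(b,c)$ if the centre of $c$ results from $b$ in one step, and $c$ starts with the border symbol iff $b$ does. Call a tile \emph{final} if its last two components are blank. By induction on $j$, the rows of the computation are the only rows of these lengths that begin with row $t$, respect $H$ and $E$, and end in a final tile for $j\ge1$.

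For $e\in\{0,1\}$, we use labels $r^e,m^e,f^e$ and a label $c^e$ for each tile $c$. Both blocks contain a fact $x:\at{has}(x)$ for each tile label $x$. The generator is
\[
\begin{array}{l@{\quad}l}
D_0: & \at{cell}(c^e)\leftarrow\at{has}(c^e)\qquad r^0:\at{row}^0\leftarrow\at{cell}(t^0)\qquad\at{grid}^0\\[4pt]
D_a: & \at{cell}(c^e)\leftarrow\at{has}(c^e)\wedge\prev\at{cell}(b^e)\quad((b,c)\in H)\\
 & \at{end}^e\leftarrow\at{cell}(c^e)\quad(c\text{ final})\qquad r^e:\at{row}^e\leftarrow\at{end}^e\\
 & m^e:\at{pair}^e\leftarrow\at{row}^e\wedge\prev\at{row}^{1-e}\qquad\at{grid}^e\leftarrow\at{pair}^e\wedge\prev\at{grid}^{1-e}\\
 & f^e:\at{last}^e\leftarrow\at{row}^e\qquad\at{done}\leftarrow\at{grid}^e\wedge\at{last}^e\qquad z:g\leftarrow\at{done}
\end{array}
\]
The following triples of labels are \emph{forbidden}:
\begin{itemize}
\item $(b^e,c^e,r^e)$ for $b\ne c$;
\item $(b^{1-e},c^e,m^e)$ for $(b,c)\notin E$;
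\item $(c^e,c^e,f^e)$ if the centre of $c$ holds a non-halting state.
\end{itemize}
For each forbidden triple $(x,y,o)$, the checker has the rules
\[
\at{seen}(o)\leftarrow\at{has}(x)\wedge\at{has}(y)\qquad\quad o:\at{bad}\leftarrow\at{seen}(o)
\]
in both blocks. In $D_a$ it also has $\at{seen}(o)\leftarrow\prev\at{seen}(o)$, $\at{bad}\leftarrow\prev\at{bad}$ and $g\leftarrow\at{bad}$. The blocks are layered and the multiplicity is two. For $n\ge1$, the causes of $g_n$ in the checker are
\begin{equation}\label{eq:bad}
x_i\,o_j*y_i\,o_j\qquad\text{with }(x,y,o)\text{ forbidden and }i\le j\le n.
\end{equation}

A proof of $g_n$ in the generator contains one or two subproofs of $\at{row}^e_j$ for each $j\le n$, where $e=j\bmod2$. Each spells a row of $j+1$ tiles that respects $H$ and ends in a final tile, or is $t$ if $j=0$. Suppose the proof is a witness, so that its cause contains none of~\eqref{eq:bad}. By the three kinds of triples, the copies of each row agree, consecutive rows respect $E$, and row $n$ has no non-halting state. So the machine halts within $n$ steps.

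Conversely, suppose that it does, and let $\pi$ spell the true rows. Then $\cause(\pi)$ contains none of~\eqref{eq:bad}. These causes only have chains of length at most two, so $\pi$ is a witness at every rank $k\ge2$ by Theorem~\ref{th:rank}. Moreover, all occurrences of a stamped label in $\pi$ have the same subproof. The two-letter chains of $\cause(\pi)$ thus form a transitive relation, and $\pi$ is a witness for graphs too. Hence $\Rel(D,z,g)$ is non-empty iff the machine halts.\qed
\end{proof}

In both constructions, the generator and the checker are separately of multiplicity one. On a non-empty narrative, $z$ is irrelevant exactly when the value of $g_n$ in the first is included in its value in the second. So both lower bounds also apply to comparing two descriptions, each of which has unique labels.

\section{Uniquely labelled programs}\label{sec:uni}

A program is \emph{uniquely labelled} if no two rules carry the same label from $Lb$. Unlabelled rules are still allowed. Inside one such program, relevance has a much simpler description.

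\begin{definition}[Certificate]
A \emph{certificate} for $Z$ and $p$ consists of labels $l_0,\dots,l_m$, with $l_0\in Z$, and sets of labels $X_1\subseteq\dots\subseteq X_{m+1}$ such that
\[
B_i\subseteq M(X_i)\quad\text{and}\quad B_i\not\subseteq M(X_i\setminus\{l_{i-1}\})\qquad(1\le i\le m+1).
\]
Here $B_i$ is the body of the rule labelled $l_i$ for $i\le m$, and $B_{m+1}=\{p\}$.\qed
\end{definition}

\begin{lemma}\label{lem:cert}
In a layered, uniquely labelled program under a sequential semantics, $Z$ is relevant to $p$ iff there is a certificate.
\end{lemma}

\begin{proof}
Given a certificate, derive $M(X_1)$, extend it to $M(X_2)$, and so on, recording the rule that first derives each atom. Unfolding these rules gives a proof $\pi$ of $p$ with labels in $X_{m+1}$. For $1\le i\le m$, only labels of $X_i$ occur below $l_i$. All occurrences of a label have the same subproof, so the two-letter chains of $\cause(\pi)$ form a transitive relation.

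Let $\pi'$ be a proof of $p$ with $\cause(\pi')\sqsubseteq\cause(\pi)$. In each sequential semantics, this implies $\cause(\pi')|_2\subseteq\cause(\pi)$. So $\pi'$ has its labels in $X_{m+1}$, and must use $l_m$. If $m\ge1$, the labels below that occurrence lie in $X_m$ and derive $B_m$, so they include $l_{m-1}$. Continuing in this way, we find $l_0$ in $\pi'$. Hence $\pi$ is a witness.

Conversely, if $Z$ is relevant then it is relevant for chains, and some $z\in Z$ occurs in a $\subseteq$-minimal cause of $p$. A \emph{forest} for a set $B$ of atoms consists of one proof for each atom, and its cause is the product of theirs. Consider any forest $F$ for $B$ whose cause is minimal and contains $z$. Initially $B=\{p\}$. Let $X$ be the set of labels of $F$, and let $l$ be the greatest label such that $l=z$ or $zl\in\cause(F)$.

We claim that no occurrence of $l$ has a labelled ancestor. By the choice of $l$, this holds if $l=z$, and also for each occurrence with $z$ below it. Suppose that $l\ne z$ and some occurrence has no $z$ below it. Substituting its subproof for those that do have $z$ would remove the chain $zl$ without adding any chain. This contradicts minimality and proves the claim.

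Next, $B\not\subseteq M(X\setminus\{l\})$. Otherwise, take a forest for $B$ with labels in $X\setminus\{l\}$, and replace the subproof at each topmost labelled node by a subproof of $F$ with the same root label. This is possible because labels are unique. By the claim, the result avoids $l$. Its cause is then strictly contained in $\cause(F)$, a contradiction.

If $l=z$ we stop. Otherwise, take the forest below one occurrence of $l$, and choose a forest $F'$ for the same body whose cause is minimal and contained in the cause of that forest. Placing $F'$ below every occurrence of $l$ does not enlarge $\cause(F)$, by the claim. By minimality the chain $zl$ remains, so $F'$ contains $z$. We repeat the argument with $F'$, whose labels belong to $X$ and are smaller than $l$. The pairs $(l,X)$ obtained, in reverse order, form a certificate.\qed
\end{proof}

\begin{theorem}\label{th:unique}
On layered, uniquely labelled programs, all sequential semantics agree on relevance, and the problem is \cl{NP}-complete. Under these semantics, if $D$ has multiplicity one then $\Rel(D,z,g)$ is regular, and an automaton can be computed from $D$.
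\end{theorem}

\begin{proof}
In a certificate, each $l_i$ depends on $l_{i-1}$, so $l_0<\dots<l_m$. Certificates therefore have polynomial size, and they can be checked in polynomial time. The satisfiability reduction in Theorem~\ref{th:ground} has unique labels. With Lemma~\ref{lem:cert}, this proves the first statement.

For the second, we visit the labels of $D[w]$ in increasing order, advancing time when a block is exhausted. For a set $X$ of visited labels, its \emph{trace} is the part of $M(X)$ with the current or previous stamp. Traces are monotone in $X$, and there are finitely many up to a shift of stamps. When time advances, the new trace is determined by the old one and the action. When a label $e$ is visited, the trace of $X\cup\{e\}$ is determined by that of $X$ and the current block: if the body of $e$ holds, we add its head and close under the unlabelled rules. By layering, this triggers no rule with a smaller label. Likewise, whether the body of $e$ holds depends only on labels smaller than $e$.

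The automaton stores a non-empty family $\mathcal T$ of traces, linearly ordered by inclusion, and possibly one further trace $N$. Initially $\mathcal T$ holds just the trace of $\emptyset$, and $N$ is undefined. On visiting $e$ it makes one of two moves.
\begin{itemize}
\item \emph{Pass.} It chooses a set of pairs $(T,\beta)\in\mathcal T\times\{0,1\}$ that mentions every $T$ and is linearly ordered componentwise. Each pair gives a member of the new family, with $e$ added if $\beta=1$. The trace $N$, if defined, is updated using the bit of the least pair.
\item \emph{Select.} If $N$ is undefined, $e$ must be a copy of $z$. Otherwise, the body of $e$ must hold in $\min\mathcal T$ and fail in $N$. The automaton keeps a non-empty part of $\mathcal T$, sets $N$ to the least member kept, and then adds $e$ to all members kept.
\end{itemize}
It accepts if, at the end, $N$ is defined and $g$ holds in $\min\mathcal T$ but not in $N$.

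A certificate yields an accepting run that selects $l_0,\dots,l_m$. Before $l_0$, the family consists of the traces of the visited parts of all the $X_j$. After $l_{i-1}$, it consists of those with $j\ge i$, and $N$ follows $X_i\setminus\{l_{i-1}\}$. The selections are allowed because $l_{i-1}\in X_j$ for all $j\ge i$.

Conversely, along an accepting run, attach to each member of $\mathcal T$ a set of labels having that trace. Extend these sets as the moves prescribe, and keep the smaller one whenever two traces coincide. By monotonicity and induction, the sets are nested in the same order as their traces. Also, $N$ is always the trace of the least set with the last selected label removed. Let $l_0,\dots,l_m$ be the selected labels. For $i\ge1$, let $X_i$ be the least set just before $l_i$ is selected, and let $X_{m+1}$ be the least set at the end. All later sets extend $X_i$, so $X_i\subseteq X_{i+1}$. The tests made by the automaton are then the conditions for a certificate.\qed
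\end{proof}

\section{Default negation and stable models}\label{sec:neg}

Suppose now that bodies may contain negative literals, with layering defined on the positive bodies. Following~\cite{CF13}, the causal stable model associated with an ordinary stable model $S$ is the least causal model of the Gelfond--Lifschitz reduct~\cite{GL88} by $S$. We say that $Z$ is relevant to $p$ in $S$ if it is so in that reduct. Negation then adds nothing to the expressive power found above.

\begin{corollary}
Take the chain semantics and action descriptions with default negation. The sets of narratives on which $z$ is relevant to $g$ in some stable model are exactly the languages in \cl{NE}. The same holds with ``every'' in place of ``some''.
\end{corollary}

\begin{proof}
A positive program has one stable model and is its own reduct, so Theorem~\ref{th:main} provides all of \cl{NE}. Conversely, $D[w]$ has $O(n)$ atoms, so its stable models can be listed in time $2^{O(n)}$. We run the nondeterministic test of Theorem~\ref{th:main} on one reduct, or on each reduct in turn.\qed
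\end{proof}

\section{Conclusions}\label{sec:conc}

We have shown that relevance over causal chains captures \cl{NE} on layered propositional action descriptions. On layered programs, the admissible alternatives to chains form a single hierarchy, and we have determined the complexity of relevance at each of its levels. For the design of a causal action language, the results give a precise choice. If labels may be shared, none of the semantics studied can both distinguish successive from joint causes and decide relevance over all narratives. If labels are unique, every one of them can decide it.

The closest earlier work is the complexity analysis of causal graphs in~\cite{CFF14b}, which concerns queries on a given program. Our \cl{NP} bound for graphs is in the same spirit. Rank $1$ corresponds to the minimal supports used in databases, whose relevance problem is studied by Bienvenu, Figueira and Lafourcade~\cite{BFL26}; see also~\cite{TS26} for recursive Datalog. The bounds at ranks $0$ and $1$ are standard, and we included them to complete the classification.

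Several ideas in the proofs come from elsewhere. Truncating at subchains of length $k$ adapts Simon's congruence on words~\cite{Sim75}. Recovering one function from two answers, each depending on only half of a question, is the method of Henkin quantifiers~\cite{BG86} and of games with partial information~\cite{PR79}. In Theorem~\ref{th:main}, absorption of causal chains is what enforces this independence. Both of our machine simulations rely on tilings~\cite{vEB97}.

Some questions remain open. We have no exact description of the sets of narratives defined by causal graphs or by finite ranks above $1$. The classification does not cover programs with cyclic dependencies between labels, where two semantics of the same rank can differ. It also leaves out algebras with additional laws for sums, such as those that keep only the earliest of several causes.

\end{document}
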